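# Strong Convergence of a $W$-Mapping Iteration with Degenerating Weights

Claude

*Autonomous unpublished manuscript*

We study the viscosity method of Li and Li for a monotone equilibrium problem, a cocoercive variational inequality and $N$ nonexpansive mappings with a common solution. The resolvent parameters and step sizes stay in their usual ranges, but the weights of the $W$-mappings may approach $0$ or $1$. We give an explicit condition on the weights that is necessary for convergence on all problems and, in finite dimensions, sufficient. In Hilbert space, sufficiency depends on which weights may approach $0$ and which may approach $1$. The condition is sufficient for exactly $2^{N+1}+N-1$ of the $4^N$ patterns, and we list them. For each other pattern, we construct slowly varying weights that satisfy the condition, together with a problem on which the iterates do not converge even weakly.

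## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For $F:C\times C\to\mathbb R$ and $A:C\to H$, put
$$\mathrm{EP}(F)=\{x\in C:F(x,y)\ge0\ \ \forall y\in C\},\qquad \mathrm{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$
The mapping $A$ is $\eta$-cocoercive if $\langle Ax-Ay,x-y\rangle\ge\eta\|Ax-Ay\|^2$ for all $x,y\in C$. Nonexpansive mappings $T_1,\dots,T_N$ and weights $\lambda_{n,i}\in[0,1]$ generate the $W$-mapping [1]
$$U_{n,0}=I,\qquad U_{n,i}=\lambda_{n,i}T_iU_{n,i-1}+(1-\lambda_{n,i})I,\qquad W_n=U_{n,N}.\tag{1.1}$$

Colao, Marino and Xu [2] combined (1.1) with an equilibrium problem and the viscosity method of [3], keeping the weights in a compact subinterval of $(0,1)$. Li and Li [4] added a variational inequality and a second application of $W_n$:
$$\begin{aligned}
&F(u_n,y)+\tfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\
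&y_n=b_nu_n+(1-b_n)W_nP_C(I-s_nA)u_n,\\
&x_{n+1}=\alpha_n\gamma f(W_nx_n)+\beta x_n+((1-\beta)I-\alpha_nB)W_nP_C(I-t_nA)y_n.
\end{aligned}\tag{1.2}$$
They allow all weights $\lambda_{n,i}\in(0,1]$ and $b_n\in(0,1)$ whose successive differences tend to zero.

In [4], $A$ is relaxed $(u,v)$-cocoercive and $\mu$-Lipschitz, and the steps are at most $2(v-u\mu^2)/\mu^2$. A positive step then forces $A$ to be strongly monotone (compare [5]), so $A$ alone determines the limit. Such an $A$ is $\eta$-cocoercive, with $2\eta$ equal to this step bound. We allow every $\eta$-cocoercive $A$, so that all three problems matter. The freedom left to the weights then raises a question: *how far can they degenerate before (1.2) stops converging?*

Sulaver [6] recently proved convergence of a related method for countable families, with each weight bounded away from $0$ and $1$. Scalar examples in [6] show that neither bound can simply be omitted. Irregular use of nonlinear mappings has been studied in finite dimensions [7, 8] and, following Amemiya and Ando [9], in Hilbert space [10, 11].

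To state our answer, put $\hat\lambda_{n,i}=\lambda_{n,i}$ for $i<N$, $\hat\lambda_{n,N}=(1-b_n)\lambda_{n,N}$, and
$$\pi_{n,i}=\lambda_{n,i}\lambda_{n,i+1}\cdots\lambda_{n,N},\qquad w_{n,i}=(1-\hat\lambda_{n,i})\pi_{n,i}.$$
The relevant condition is
$$\lim_{m\to\infty}\ \sup_{l\ge m}\ \frac{\alpha_m+\dots+\alpha_l}{1+w_{m,i}+\dots+w_{l,i}}=0\qquad(i=1,\dots,N).\tag{W}$$
For $I_0,I_1\subset\{1,\dots,N\}$, the weights are *of type* $(I_0,I_1)$ if
$$\liminf_n\lambda_{n,i}>0\quad(i\notin I_0),\qquad \limsup_n\hat\lambda_{n,i}<1\quad(i\notin I_1).$$
We call a type *admissible* in the following cases:

- (T1) $I_1=\emptyset$;
- (T2) $I_1=\{j\}$ and $I_0\subset\{j+1,\dots,N\}$;
- (T3) $I_0=I_1=\{j\}$.

There are $2^{N+1}+N-1$ admissible types.

Under the standing assumptions of Section 2, we prove that (W) is necessary for convergence on all problems. It is sufficient for arbitrary weights in finite dimensions, and for weights of admissible type in every Hilbert space. For every other type it is insufficient, even with the slow variation required in [4]. This classifies the types; we do not decide convergence for each individual sequence of inadmissible type in infinite dimensions.

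## 2. Preliminaries

The following assumptions are in force throughout.

**Data.** The bifunction $F$ vanishes on the diagonal and satisfies $F(x,y)+F(y,x)\le0$. It is upper hemicontinuous in its first variable, and convex and lower semicontinuous in its second. The mapping $A$ is $\eta$-cocoercive. Each $T_i:C\to C$ is nonexpansive and is extended to $H$ as $T_iP_C$. The mapping $f:H\to H$ is a $\kappa$-contraction, $B$ is bounded and linear with $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$, and $\gamma>0$ satisfies $\gamma\kappa<\bar\gamma$. Finally,
$$C_0=\mathrm{EP}(F)\cap\mathrm{VI}(C,A)\cap\bigcap_i\operatorname{Fix}T_i\ne\emptyset.$$

**Parameters.** We have $\beta,\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $b_n,\lambda_{n,i}\in[0,1]$, $r_n\ge\underline r>0$, and $s_n,t_n\in[\underline s,\overline s]\subset(0,2\eta)$.

Since $B-\gamma f$ is Lipschitz and strongly monotone, there is a unique $x^*\in C_0$ with
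$$\langle\gamma f(x^*)-Bx^*,p-x^*\rangle\le0\qquad\forall p\in C_0.\tag{2.1}$$

Write $u_n=J_{r_n}x_n$. The resolvent $J_r$ is firmly nonexpansive and has fixed point set $\mathrm{EP}(F)$ [12]. The mapping $Q_s=P_C(I-sA)P_C$ is nonexpansive and has fixed point set $\mathrm{VI}(C,A)$. Put $J=J_{\underline r}$, $Q=Q_{\underline s}$, and
$$V_n=W_nQ_{t_n}\bigl(b_nI+(1-b_n)W_nQ_{s_n}\bigr)J_{r_n},\qquad S_n=\beta I+(1-\beta)V_n.$$

Fix $p\in C_0$. For a nonexpansive $U$ fixing $p$, let $D_U(x)=\|x-p\|^2-\|Ux-p\|^2\ge0$. Then
$$D_{U'U}(x)=D_U(x)+D_{U'}(Ux),\qquad D_{(1-\lambda)I+\lambda U}(x)=\lambda D_U(x)+\lambda(1-\lambda)\|Ux-x\|^2.\tag{2.2}$$
We write $X\lesssim Y$ if $X\le KY$ with $K$ independent of $x$ and $n$.

**Lemma 2.1.** *If $(U,\bar U)$ is $(J_r,J)$ with $r\ge\underline r$, or $(Q_s,Q)$ with $s\in[\underline s,\overline s]$, then*
$$\|x-Ux\|^2+\|x-\bar Ux\|^2\lesssim D_U(x).$$

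*Proof.* The first term is controlled because these mappings are averaged, with constants bounded away from $1$ [13].

For $g=x-Jx$ and $g'=x-J_rx$, monotonicity gives $\langle g'-g,g/\underline r-g'/r\rangle\ge0$. Hence $(\|g'\|-\|g\|)(\|g\|/\underline r-\|g'\|/r)\ge0$, and so $\|g\|\le\|g'\|$.

For $u=P_Cx$, apply the same argument at $u$ to the bifunction $(z,y)\mapsto\langle Au,y-z\rangle$. It gives $\|u-Qu\|\le\|u-Q_su\|$, whence $\|x-Qx\|\le2\|x-Q_sx\|$. $\square$

In the rest of this section we omit $n$. Put $D=D_S(x)$ and $e_i(x)=\|T_iU_{i-1}x-x\|$, and write $x'\approx x''$ if $\|x'-x''\|^2\lesssim D$.

**Lemma 2.2.** $\|x-Sx\|^2+\|x-Jx\|^2+\|x-Qx\|^2+\sum_iw_ie_i(x)^2\lesssim D$.

*Proof.* Induction using (2.2) gives the following estimate, which also appears in [6, Theorem 3.1]:
$$D_W(x)\ge\sum_i(1-\lambda_i)\pi_ie_i(x)^2.\tag{2.3}$$
Let $u=J_rx$, $v=Q_su$, $y=bu+(1-b)Wv$ and $v'=Q_ty$. By (2.2),
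$$\begin{aligned}\frac D{1-\beta}={}&\beta\|x-Wv'\|^2+D_{J_r}(x)+b(1-b)\|u-Wv\|^2\\&+(1-b)\bigl(D_{Q_s}(u)+D_W(v)\bigr)+D_{Q_t}(y)+D_W(v').\end{aligned}\tag{2.4}$$
Thus $Jx\approx u\approx x\approx Wv'$ and $Qy\approx v'\approx y$.

If $b\le1/2$, then $Qu\approx v\approx u\approx x$ and $b\|x-Wx\|^2\lesssim D$; we apply (2.3) at $v$. If $b>1/2$, then $y\approx u$, so $v'\approx x$ and $Wx\approx x$; we apply (2.3) at $v'$. Each $e_i$ is $2$-Lipschitz, so in both cases
$$\|x-Qx\|^2+b\|x-Wx\|^2+\sum_i(1-\lambda_i)\pi_ie_i(x)^2\lesssim D.$$
Finally, $\|x-Wx\|=\lambda_Ne_N(x)$ and $w_N=(1-\lambda_N)\lambda_N+b\lambda_N^2$. $\square$

**Lemma 2.3.** *For every $z\in H$ there are $\delta,K>0$, independent of $n$, such that $\|Sz-z\|\le KD_S(x)$ whenever $\|x-z\|\le\delta$.*

*Proof.* Call a family of nonexpansive mappings fixing $p$ *tame* if for every $z$ there are a finite set $\Omega$ and $\delta,K>0$ such that
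$$\operatorname{dist}(Uz,\Omega)\le KD_U(x)$$
for every member $U$ and every $x$ with $\|x-z\|\le\delta$. The left side is bounded, so only small values of $D_U(x)$ need checking. A single mapping is tame. The families $\{J_r\}$ and $\{Q_s\}$ are tame by Lemma 2.1, with $\Omega=\{z\}$.

Compositions of two tame families are tame. Indeed, choose $\omega\in\Omega$ with $\|Uz-\omega\|\le KD_U(x)$. If $\delta$ and $D_U(x)$ are small, then $Ux$ is close to $\omega$. Therefore $U'Uz$ lies within $KD_U(x)+K'D_{U'}(Ux)$ of the finite set attached to $\omega$ by the second family. Now use (2.2).

Next let $U_\lambda=(1-\lambda)I+\lambda U$, with $U$ in a tame family and $\lambda\in[0,1]$. Choose $g>0$ not exceeding the distance from $z$ to any other point of $\Omega$. Take $\delta\le g/4$, and $\omega$ as above. If $\omega=z$ or $KD_U(x)\ge g/4$, then $\|U_\lambda z-z\|\lesssim\lambda D_U(x)$. Otherwise $\|Ux-x\|\ge g/4$, and
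$$\operatorname{dist}(U_\lambda z,\{z,\omega\})\le\lambda KD_U(x)+2\lambda(1-\lambda)\|\omega-z\|\lesssim D_{U_\lambda}(x).$$
Thus these mappings form a tame family. For the fixed value $\lambda=1-\beta$, the last case bounds $D_{U_\lambda}(x)$ from below, so we may take $\Omega=\{z\}$. The mapping $S$ is built by these operations, ending with this one. $\square$

We now define some intermediate solution sets. Put
$$E_{N+1}=\operatorname{Fix}J\cap\operatorname{Fix}Q,\qquad E_i=E_{i+1}\cap\operatorname{Fix}T_i,$$
so that $E_1=C_0$. If $I_1=\{j\}$, put
$$E'=\begin{cases}E_{j+2}\cap\operatorname{Fix}(T_{j+1}T_j)\cap\bigcap_{i<j}\operatorname{Fix}T_i,&j<N,\\ E_{N+1}\cap\bigcap_{i<N}\operatorname{Fix}T_i\cap\bigcap_{L}\operatorname{Fix}(T_NLT_N),&j=N,\end{cases}$$
where $L$ ranges over $Q$ and the mappings $(I+T_i)/2$ with $i<N$.

For each of these sets $E$, let $R_E(x)$ be the sum of $\|x-Tx\|$ over its defining mappings $T$. By the demiclosedness principle [13], $x_k\rightharpoonup z$ and $R_E(x_k)\to0$ imply $z\in E$.

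A *link* $E\to\tilde E$ *of weight* $\theta=\theta_n$ means that, for all large $n$,
$$\|Sz-z\|\le K_z\theta\quad(z\in E),\qquad \theta R_{\tilde E}(x)^2\lesssim D\quad(x\in H).$$

**Lemma 2.4.** *Suppose the type is admissible. Put $\vartheta=w_1$ in case (T1), and $\vartheta=w_j$ otherwise.*

(a) *Except in case (T3) with $j<N$, finitely many links, each of weight at least $\vartheta$, lead from $E_{N+1}$ to $C_0$.*

(b) *In case (T3) with $j<N$, let $E=E_{j+1}$ when $\lambda_j\le1/2$, and $E=E'$ when $\lambda_j>1/2$. Then, for large $n$,*
$$R_E(x)^2+\vartheta R_{C_0}(x)^2\lesssim D,\qquad\|Sz-z\|\le K_z\vartheta\quad(z\in E).$$

*Proof.* Write $\rho_i=\|x-T_ix\|$ and $e_i=e_i(x)$, omitting terms with index $0$. From (1.1),
$$\rho_i\le e_i+\lambda_{i-1}e_{i-1},\qquad\|x-T_{j+1}T_jx\|\le e_{j+1}+(1-\lambda_j)e_j+\lambda_{j-1}e_{j-1}.$$
Since $\pi_i\lesssim w_i$ for $i\notin I_1$, Lemma 2.2 yields
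$$\pi_i\rho_i^2\lesssim D\qquad(i-1,i\notin I_1).\tag{2.5}$$
When $I_1=\{j\}$, it also yields $w_j\rho_j^2\lesssim D$ and, if $j<N$,
$$(1-\lambda_j)\pi_{j+1}\rho_{j+1}^2+\pi_j\|x-T_{j+1}T_jx\|^2\lesssim D.\tag{2.6}$$
In cases (T2) and (T3), $w_j\le\pi_j\lesssim\pi_i$ for every $i$. Therefore
$$w_jR_{C_0}(x)^2\lesssim D.\tag{2.7}$$

For $z\in E_{N+1}$ we have $\|Sz-z\|\le2\|Wz-z\|$. Also $\|U_lz-z\|\le\lambda_l\|U_{l-1}z-z\|$ whenever $T_lz=z$. It follows that
$$\begin{aligned}\|Sz-z\|&\le4\pi_i\|z-p\|&&(z\in E_{i+1}),\\ \|Sz-z\|&\le4(1-\lambda_j)\pi_{j+1}\|z-p\|&&(z\in E',\ j<N).\end{aligned}\tag{2.8}$$
The second line uses $U_jz-T_jz=(1-\lambda_j)(z-T_jz)$ and $T_{j+1}T_jz=z$.

In case (T1), these estimates give the links $E_{i+1}\to E_i$ of weight $\pi_i$. In case (T2) with $j<N$, they give the same links for $i\ge j+2$. These are followed by $E_{j+2}\to E'$ of weight $\pi_{j+1}$, and $E'\to C_0$ of weight $w_j$. In case (T3) with $j<N$, $w_j$ is comparable to $\min\{\lambda_j,1-\lambda_j\}$, and (2.5)–(2.8) give (b).

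It remains to treat $j=N$ and $I_0\subset\{N\}$. Put $\mu=1-\hat\lambda_N$, so that $w_N=\mu\lambda_N$. We claim the links $E_{N+1}\to E'$ of weight $\lambda_N$, and $E'\to C_0$ of weight $w_N$.

For the first link we need $\lambda_NR_{E'}(x)^2\lesssim D$. If $\mu\ge1/2$, this follows from (2.7), since $R_{E'}\lesssim R_{C_0}$. If $\mu<1/2$, then $b<1/2<\lambda_N$, and $T_ix\approx x$ for $i<N$. In the notation of (2.4),
$$y\approx T_Nx+\mu(x-T_Nx)\approx T_Nx.$$
Applying (2.3) at $v'$ gives $T_iv'\approx v'$ for $i<N$, and $Wv'\approx T_Nv'$. Also $Qv'\approx v'\approx y$. Hence $T_NLT_Nx\approx T_Nv'\approx Wv'\approx x$, as required.

For the second link, let $z\in E'$ and $z'=T_Nz$. The identity $T_NLz'=z$ forces $D_L(z')=0$, so $Lz'=z'$ and $T_Nz'=z$. Substitution gives $\|Vz-z\|\le2\mu\|z-z'\|$. Combine this with (2.7), (2.8) and $\min\{\mu,\lambda_N\}\le2w_N$. $\square$

## 3. Strong Convergence Theorem

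**Theorem 3.1.** *Assume the conditions of Section 2 and (W). Suppose that either*

(i) *closed bounded subsets of $C$ are compact, or*

(ii) *the weights are of an admissible type.*

*Then, for every $x_1\in H$, the sequence generated by (1.2) converges strongly to the solution $x^*$ of (2.1).*

*Proof.* The argument has five steps.

*Step 1. $\{x_n\}$ is bounded.* Choose $\gamma'\in(\gamma\kappa,\bar\gamma)$. Expanding the square shows that $\|(1-\beta)I-\alpha_nB\|\le1-\beta-\alpha_n\gamma'$ for large $n$. The mapping $x_n\mapsto x_{n+1}$ is then $(1-c\alpha_n)$-Lipschitz, where $c=\gamma'-\gamma\kappa$. It sends $x^*$ to $x^*+\alpha_nh$, where $h=\gamma f(x^*)-Bx^*$.

Thus $\{x_n\}$ is bounded and $\|x_{n+1}-S_nx_n\|=O(\alpha_n)$. With $\varphi_n=\|x_n-x^*\|^2$, we also have
$$\varphi_{n+1}\le(1-c\alpha_n)\varphi_n+2\alpha_n\langle h,x_{n+1}-x^*\rangle.\tag{3.1}$$

*Step 2. Division into blocks.* Condition (W) implies $\sum_nw_{n,i}=\infty$ for each $i$. Divide the indices into blocks $[n_k,n_{k+1})$, ending a block as soon as every $w_{\cdot,i}$ has sum at least $1$ on it. One of these sums is less than $2$. By (W), the sum $\varepsilon_k$ of the $\alpha_n$ over block $k$ tends to zero.

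Let $Y$ be the closed span of $x^*$ and the $x_n$, and let $\{p_l\}$ be dense in $C_0\cap Y$. Choose $\bar p=\sum\omega_lp_l\in C_0$, with $\omega_l>0$, $\sum\omega_l=1$ and $\sum\omega_l\|p_l\|<\infty$. For $p\in C_0$, put $D_n^p=\|x_n-p\|^2-\|S_nx_n-p\|^2$. Then
$$\|x_{n+1}-p\|^2=\|x_n-p\|^2-D_n^p+O(\alpha_n).\tag{3.2}$$
Since $D_n^p$ is affine in $p$, we have $D_n^{\bar p}=\sum_l\omega_lD_n^{p_l}$. We use the lemmas of Section 2 with $p=\bar p$, and let $d_k$ be the sum of $D_n^{\bar p}$ over block $k$.

**Claim.** *If, along a subsequence, $d_k+d_{k+1}\to0$, $m_k\in[n_k,n_{k+1}]$ and $x_{m_k}\rightharpoonup z$, then $z\in C_0$.*

*Step 3. The Claim implies the theorem.* For every $\theta>0$ there is $K$ such that, for large $k$,
$$\langle h,x_m-x^*\rangle\le\theta+K(d_k+d_{k+1})\qquad(n_k\le m\le n_{k+1}).$$
Otherwise the Claim would produce $z\in C_0$ with $\langle h,z-x^*\rangle\ge\theta$, contrary to (2.1).

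Fix $T>0$. For large $k$, choose $k'<k$ with $\sum_{l=k'}^{k-1}\varepsilon_l\in[T,T+1]$; then $k'\to\infty$ with $k$. Iterating (3.1) gives
$$\varphi_{n_k}\le e^{-cT}\sup_n\varphi_n+\frac{2\theta}c+4K\Bigl(\sup_{l\ge k'}\varepsilon_l\Bigr)\sum_{l=k'}^kd_l.$$
By (3.2), the last sum is bounded independently of $k$. Letting $k\to\infty$, then $T\to\infty$ and $\theta\to0$, gives $\varphi_{n_k}\to0$. Since $\varepsilon_k\to0$, (3.1) gives $\varphi_n\to0$.

*Step 4. The Claim under (i).* By Lemma 2.2, $z\in E_{N+1}$ and $x_{m_k}-Jx_{m_k}\to0$. Compactness then gives $x_{m_k}\to z$. As long as $\|x_n-z\|\le\delta$, Lemma 2.3 yields
$$\|x_{n+1}-z\|\le\|x_n-z\|+KD_n^{\bar p}+O(\alpha_n).$$
Thus $x_n\to z$ uniformly for $m_k\le n\le n_{k+2}$.

Suppose that $T_1,\dots,T_{i-1}$ fix $z$. Then $e_i(x_n)\to\|T_iz-z\|$ uniformly on this range. Summing Lemma 2.2 over block $k+1$ gives $T_iz=z$. By induction, $z\in C_0$.

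*Step 5. The Claim under (ii).* We compare successive weak limits, in the spirit of [10, 11], and pass to subsequences as needed.

By (3.2) and the choice of $\bar p$, the oscillation of $\|x_n-p\|^2$ on $[n_k,n_{k+2}]$ tends to zero for each $p=p_l$. By density this holds for every $p\in C_0\cap Y$. Suppose that $m_k\le m_k'<n_{k+2}$ and
$$x_{m_k}\rightharpoonup z,\qquad x_{m_k'}\rightharpoonup z',\qquad\sum_{m_k\le n<m_k'}\|S_nz-z\|\to0.$$
Then $\|x_{m_k'}-z\|\le\|x_{m_k}-z\|+o(1)$. The function $x\mapsto\|x-z\|^2-\|x-p\|^2$ is affine, so passing to weak limits gives
$$\|z-p\|^2+\|z'-z\|^2\le\|z'-p\|^2\qquad\forall p\in C_0\cap Y.\tag{3.3}$$

Initially $z\in E_{N+1}$, and the sum of $\vartheta_n$ over $[m_k,n_{k+2})$ is at least $1$. Put $\tau_k=(d_k+d_{k+1}+1/k)^{1/4}$. Given a link $E\to\tilde E$ of weight $\theta_n\ge\vartheta_n$ with $z\in E$, let $m_k'$ be the first $n\ge m_k$ for which $R_{\tilde E}(x_n)\le\tau_k$.

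The sum of $\theta_n$ from $m_k$ until this time, or until $n_{k+2}$ if that comes first, is $O(\tau_k^2)$. Hence $m_k'<n_{k+2}$ for large $k$, and the remaining sum of $\vartheta_n$ is at least $1-o(1)$. We obtain $z'\in\tilde E$ satisfying (3.3), and can repeat the argument from $z'$. In the situation of Lemma 2.4(a), finitely many repetitions reach $C_0$.

In the situation of Lemma 2.4(b), we may assume that all $\lambda_{m_k,j}$ lie in the same one of the intervals $[0,1/2]$ and $(1/2,1]$. Then $z$ belongs to the corresponding set $E$. Stop when $R_{C_0}(x_n)\le\tau_k$, or when $\lambda_{n,j}$ first enters the other interval. The sum of $\vartheta_n$ before stopping is again $O(\tau_k^2)$, so (3.3) holds.

The first stopping rule gives $z'\in C_0$. Under the second, $x_{m_k'}-x_{m_k'-1}\to0$ by Lemma 2.2, and Lemma 2.4(b) at these two times gives $z'\in E_{j+1}\cap E'$. Then $\|S_nz'-z'\|\le K_{z'}\vartheta_n$ for all large $n$, and one more repetition reaches $C_0$.

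In either situation, take $p$ in (3.3) to be the final weak limit. The distances to $p$ are nondecreasing along the finite chain, and the last is zero. Hence $z=p\in C_0$. $\square$

**Theorem 3.2.** *If the parameters of Section 2 violate (W), then there are data on $H=C=\mathbb R$ for which the iterates from $x_1=1$ do not converge to $x^*$.*

*Proof.* Take $F=0$, $A=0$, $B=I$, $\gamma=1$ and $f\equiv1$. Fix an index $i$ for which (W) fails. Let $T_i=-I$ and, if $i<N$, $T_{i+1}x=|x|$. Let all other mappings be the identity. Then $x^*=0$.

If $i<N$ and $x\ge0$, then
$$W_nx=\bigl(1-2\pi_{n,i+1}\min\{\lambda_{n,i},1-\lambda_{n,i}\}\bigr)x,$$
and the iterates remain nonnegative. If $i=N$, then
$$x-V_nx=2\lambda_{n,N}\bigl(b_n+2(1-b_n)(1-\lambda_{n,N})\bigr)x.$$
In both cases $|x_n-V_nx_n|\le8w_{n,i}|x_n|$. Summing the identity
$$x_{n+1}-x_n=\alpha_n(1-V_nx_n)-(1-\beta)(x_n-V_nx_n)$$
gives, with $\sigma_m=\sup_{n\ge m}|x_n|$,
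$$(1-\sigma_m)\sum_{n=m}^l\alpha_n\le8\sigma_m\Bigl(1+\sum_{n=m}^lw_{n,i}\Bigr).$$
Thus $x_n\to0$ would imply (W) for this index. $\square$

Under (T1), $w_{n,1}\le\pi_{n,1}\lesssim w_{n,i}$ for every $i$ and all large $n$. This gives the following corollary.

**Corollary 3.3.** *Assume the conditions of Section 2 and $\limsup_n\hat\lambda_{n,i}<1$ for all $i$. Then (1.2) converges strongly to $x^*$ for all data and starting points if and only if*
$$\lim_{m\to\infty}\sup_{l\ge m}\frac{\sum_{n=m}^l\alpha_n}{1+\sum_{n=m}^l\lambda_{n,1}\cdots\lambda_{n,N}}=0.$$

For example, let $\alpha_n=(n+1)^{-a}$ with $0<a\le1$, and $\lambda_{n,i}=\frac12n^{-a_i}$ with $a_i\ge0$. The condition becomes $\sum_ia_i<a$. For $\alpha_n=1/(n+1)$, it is also enough that all weights equal $1/2$ when $n$ is a square, with arbitrary values in $[0,1/2]$ at other times.

## 4. Divergence for the Remaining Types

**Theorem 4.1.** *Let $(I_0,I_1)$ be an inadmissible type and let $\beta\in(0,1)$. There are data on $C=H=\ell^2$ and parameters satisfying Section 2 such that:*

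(a) *the weights are of type $(I_0,I_1)$ and satisfy (W);*

(b) *$b_n,\lambda_{n,i}\in(0,1)$, their successive differences tend to zero, $\alpha_n$ is nonincreasing, and $r_n=1$;*

(c) *$A=0$, $B=I$, $f$ is constant, and the $T_i$ are commuting linear isometries;*

(d) *for every $x_1$, the sequence (1.2) fails to converge weakly.*

We first construct a path for the iterates to follow. Turning a vector by many small projections is Hundal's device [14]. Chains of weak cluster points with increasing norms, which the construction produces, were studied by Borodin and Kopecká [11].

**Lemma 4.2.** *A separable Hilbert space contains orthonormal vectors $\xi_1,\xi_2$, a vector $\bar u$, and a bounded sequence $\{y_k\}_{k\ge1}$ with the following properties. Put $\xi_0=0$ and $L_i=\xi_i^\perp$. The steps $y_k\to y_{k+1}$ are grouped into consecutive finite rounds.*

(a) *Round $m$ has exactly one anchor step, $y_{k+1}=(1-a_m)y_k+a_m\bar u$. Here $a_m=a/m$ for a fixed $a\in(0,1/2]$, and $\langle y_{k+1},\bar u\rangle=41$.*

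(b) *Every other step has a label $i\in\{0,1,2\}$. Its endpoints are distinct points of $L_i$, and for some $c_k\ge0$,*
$$\langle y_{k+1}-y_k+c_k\xi_i,\ y-y_{k+1}\rangle\ge0\qquad\text{for }y=0\text{ and }y=y_l,\ l>k.\tag{4.1}$$

(c) *Each round ends at a point orthogonal to $\xi_1$, $\xi_2$ and $\bar u$.*

*Proof.* We use three mutually orthogonal spaces. The first contains the vectors $Z_l$ below, and the second the vectors $\zeta_{j,h}$. The third has an orthonormal basis consisting of $\xi_1,\xi_2$, the $g_m$ and the $e_k$.

*Step 1. A trunk and its branches.* Take unit vectors $\Gamma(s)$ with $\langle\Gamma(s),\Gamma(t)\rangle=e^{-(s-t)^2}$, such as translates of a Gaussian in $L^2(\mathbb R)$. Put
$$Z_l=\exp\Bigl(-2\sum_{k>l}k^{-2}\Bigr)\,\Gamma\Bigl(\sum_{k\le l}k^{-1}\Bigr).$$
Then $\|Z_l\|\le1$, and $\langle Z_l,Z_{l'}\rangle$ is positive and tends to zero as $l'\to\infty$. Moreover,
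$$\langle Z_{l+1}-Z_l,Z_{l'}\rangle>0\qquad(l'\ge l).\tag{4.2}$$
Choose $2\le M_1<M_2<\cdots$ such that $\langle Z_{M_m},Z_l\rangle\le2^{-m}$ for $l\ge M_{m+1}$.

The *trunk segments* are $[Z_l,Z_{l+1}]$, and *branch* $m$ is $[Z_{M_m}+2g_m,4g_m]$. List the trunk segments in order, inserting branch $m$ just after the segment ending at $Z_{M_{m+1}}$. Write this list as $\Sigma_j=[X_j,X_j+Y_j]$, and let $j(m)$ be the index of branch $m$. Note that $\langle Y_j,X\rangle>0$ for $X\in\Sigma_j$, and $\langle Y_j,X\rangle\ge-2$ for $X$ on any segment.

*Step 2. Small oscillations along the segments.* Put $\kappa_j=10^{-j}$. For $h,h'\in\{0,1,2,3\}$, define $M(h,h')$ by
$$\bigl(M(h,h')\bigr)_{h=0}^3=\begin{cases}(0,2,4,-2),&h'=0,1,\\(0,-6,-4,-2),&h'=2,3.\end{cases}$$
Choose vectors $\zeta_{j,h}$, orthonormal for each fixed $j$, with
$$\langle\zeta_{j,h},\zeta_{j',h'}\rangle=\kappa_j\kappa_{j'}M(h,h')\qquad(j'<j).$$
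They exist because the prescribed symmetric Gram matrix is diagonally dominant. Put $q_{j,h}=\zeta_{j,h}+\kappa_j\xi_2$ for $h=0,1$, and $q_{j,h}=\zeta_{j,h}+\kappa_j\xi_1$ for $h=2,3$. Then $\|q_{j,h}\|\le2$.

Choose increasing integers $n_j$, with $\delta_j=n_j^{-2/3}$, so large that:

1. $\delta_j\delta_{j'}\kappa_j\kappa_{j'}\ge1/(2n_j)$ for $j'<j$;
2. $\langle Y_{j'},X\rangle\ge32n_{j'}\delta_{j'}\delta_j$ for $X\in\Sigma_j$, whenever $j'=j$, or $j'<j$ and both segments are in the trunk;
3. $32\delta_j\sum_{j'<j}n_{j'}\le2^{-j}$;
4. $\langle Z_1,X\rangle\ge4\delta_j$ for $X\in\Sigma_j$, if $\Sigma_j$ is in the trunk.

This is possible inductively, since $\delta_j\to0$, $n_j\delta_j\to\infty$ and $n_j\delta_j^2\to0$ as $n_j\to\infty$. The *vertices* of $\Sigma_j$ are
$$z_{j,l}=X_j+\frac l{4n_j}Y_j+\delta_jq_{j,\,l\bmod4}\qquad(0\le l<4n_j).$$

Let $\bar u$ be the multiple of $z_{1,0}$ with $\langle\bar u,z_{1,0}\rangle=41$, and put
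$$z_m^-=\frac{z_{1,0}+2g_m-a_m\bar u}{1-a_m}.$$
For small $a$, this equals $\theta z_{1,0}+\theta'g_m$ with $\theta\in[0,1]$ and $\theta'\in[2,4]$.

The outline of round $m$ starts with an edge from $0$ to $z_m^-$, followed by the anchor step to $z_{1,0}+2g_m$. It then runs through the vertices of the first $M_m-1$ trunk segments, all translated by $2g_m$, and through those of branch $m$. It ends at $4g_m$.

The edge leaving $z_{j,l}$ has label $1$ if $l\equiv0\pmod4$, and label $2$ if $l\equiv2\pmod4$. All other edges have label $0$. An edge of label $i$ lies in $L_i$.

*Step 3. An inequality for the edges.* We show that each edge $z\to z+v$, of label $i$, has constants $c,\mu\ge0$ such that
$$\langle v+c\xi_i,z'\rangle\ge-\mu\tag{4.3}$$
for $z'=z$ and for every later vertex, in any round. The sum of the $\mu$ in round $m$ will be at most $4\cdot2^{-m}$.

All vertices have nonnegative $\xi$-coordinates, and all vertices and edge vectors have nonnegative $g$-coordinates. It therefore suffices to test $z'=z_{j',l'}$ in the trunk or in a branch $m'\ge m$.

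An edge leaving a vertex of $\Sigma_j$ has $v=Y_j/(4n_j)+v^\circ$, where $\|v^\circ\|\le4\delta_j$. There are four cases.

- Suppose $j'<j$. If $z'\in L_i$, the entries of $M$ increase by $2$ along this edge, while the $\xi$-part loses at most $1$ in the same units. Thus $\langle v^\circ,z'\rangle\ge\delta_j\delta_{j'}\kappa_j\kappa_{j'}$. This also holds for the last edge of $\Sigma_j$, because $M(0,h')=0$. Condition 1 gives $\langle v,z'\rangle\ge0$. The finitely many remaining $z'$ have $\langle\xi_i,z'\rangle>0$ and are handled by a large $c$.
- If $j'=j$, or $j'>j$ and both segments are in the trunk, condition 2 gives $\langle v,z'\rangle\ge0$.
- If $\Sigma_j$ is in the trunk and $j'=j(m')$, then (4.2) gives $\langle v,z'\rangle\ge-8\delta_{j(m)}$. By condition 3, these losses total at most $2^{-m}$ in round $m$.
- If $j=j(m)<j'$, the choice of $M_{m+1}$ gives $\langle v,z'\rangle\ge-2^{-m}/(4n_j)-8\delta_{j+1}$. These losses total at most $2\cdot2^{-m}$.

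For the first edge of the round, conditions 3 and 4 give (4.3) with $\mu=2^{-m}$.

*Step 4. Adding a new direction to each edge.* Number all edges consecutively, with constants $\mu_k$, so that $\sum\mu_k\le4$. Put
$$R_0=40,\qquad R_k=R_{k-1}-2\mu_k-2^{-k}\ge31,\qquad\hat y_0=\sqrt{40}\,e_0.$$
Every vertex has squared norm at most $21$. Form $\hat y_k$ by adding a positive multiple of $e_k$ to the endpoint of edge $k$, so that $\|\hat y_k\|^2=R_k$.

For the first edge of round $m$, use the vertex $z_{1,0}+2g_m$ instead. Let that edge end at $\hat y_k^-=(\hat y_k-a_m\bar u)/(1-a_m)$, so that the anchor step leads to $\hat y_k$. Since $\langle\bar u-\hat y_k,\hat y_k\rangle\ge1$, a sufficiently small $a$ ensures $\|\hat y_k^-\|\le\|\hat y_k\|$ in every round.

Edge $k$ now joins $\hat y_{k-1}=z+\rho e$ to a point $z+d$, where $\rho>0$ and $d$ is $v$ plus a positive multiple of $e_k$. Ordinarily $e=e_{k-1}$. On the first edge of a round, $z=0$ and $e=\hat y_{k-1}/\|\hat y_{k-1}\|$. In both cases $e$ is orthogonal to $z$ and $d$, and
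$$\langle z,d\rangle\ge-\mu_k,\qquad\|z+d\|^2+2\mu_k<\|z\|^2+\rho^2.\tag{4.4}$$

*Step 5. Replacing each edge by small projections.* Put $\hat d=d/\|d\|$, and let $o\in z+\mathbb Rd$ satisfy $\langle o,d\rangle=-\mu_k$. Relative to $o$, the two endpoints are $\rho e+\sigma_0\hat d$ and $\sigma_1\hat d$. By (4.4),
$$0\le\sigma_0<\sigma_1<(\sigma_0^2+\rho^2)^{1/2}.$$
Project successively onto rays from $o$, turning from the initial direction to $\hat d$. One ray gives final radius $\sigma_0$. Many equally spaced rays give a radius arbitrarily close to $(\sigma_0^2+\rho^2)^{1/2}$. By continuity, some finite choice of distinct rays gives exactly $\sigma_1$.

Each step is a positive multiple of $t=-(\sin\psi)e+(\cos\psi)\hat d$, where $0<\psi\le\pi/2$, and ends at a point $y'$ with $\langle t,y'-o\rangle=0$. The chain stays in $z+[0,1]d+[0,\rho]e\subset L_i$. Its later points $y$ satisfy $\langle t,y-y'\rangle\ge0$.

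Every point $y$ created after this chain is orthogonal to $e$. It is a convex combination of $0$ and later vertices, plus a nonnegative combination of $g$'s and of $e_l$ with $l\ge k$. Thus (4.3) gives
$$\Bigl\langle t+\frac{c\cos\psi}{\|d\|}\xi_i,\ y-y'\Bigr\rangle=\frac{\cos\psi}{\|d\|}\bigl(\langle d+c\xi_i,y\rangle+\mu_k\bigr)\ge0.$$
The same holds for $y=0$. This proves (4.1). Concatenating the chains and anchor steps gives (a)–(c). $\square$

*Proof of Theorem 4.1.* We use the space and the path of Lemma 4.2.

*Step 1. Choice of the $T_i$.* Each $T_i$ will fix $L_1\cap L_2$ and multiply $\xi_1$ and $\xi_2$ by signs. For one of these two vectors, consider the following sign patterns.

- In *depth $k$*, only $T_k$ has sign $-1$. The eigenvalue of $W$ is $1-2\pi_k$.
- In *cut $j$*, with $j<N$, only $T_j$ and $T_{j+1}$ have sign $-1$. The eigenvalue is $1-2(1-\lambda_j)\pi_{j+1}$. (This pair occurs in [6, Proposition 4.7].)
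- *Cut $N$* has the signs of depth $N$.

Set $b=0$ if cut $N$ is used, and $b=1/2$ otherwise. An inadmissible type falls under at least one row of the following table. Unlisted weights equal $1/2$.

| Case | $\xi_1$ | $\xi_2$ | Weights | $\lambda^0$ | $\lambda^1$ | $\lambda^2$ |
|---|---|---|---|---|---|---|
| $j\ne k$ in $I_1$ | cut $j$ | cut $k$ | $(\lambda_j,\lambda_k)$ | $(1,1)$ | $(\frac12,1)$ | $(1,\frac12)$ |
| $j\in I_1$, $k\in I_0$, $k<j$ | cut $j$ | depth $k$ | $(\lambda_j,\lambda_k)$ | $(1,0)$ | $(\frac12,0)$ | $(1,\frac12)$ |
| $j\in I_0\cap I_1$, $k\in I_0$, $k>j$ | cut $j$ | depth $j$ | $(\lambda_j,\lambda_k)$ | $(\frac12,0)$ | $(0,\frac12)$ | $(1,\frac12)$ |

Put $\Lambda=W(bI+(1-b)W)$. At $\lambda^0$ we have $\Lambda=I$. At $\lambda^i$, for $i=1,2$, the mapping $\Lambda$ fixes $L_i$ and multiplies $\xi_i$ by $1-\tau_i$, where $0<\tau_i\le1$. It fixes $L_i$ along the whole path from $\lambda^0$ to $\lambda^i$ that first changes $\lambda_j$ and then $\lambda_k$. These paths respect the prescribed type.

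*Step 2. Choice of the equilibrium problem.* For a labelled step $k$, put
$$\Delta_k=y_{k+1}-y_k,\qquad\nu_k=\Delta_k+c_k\xi_i,\qquad y_k'=y_{k+1}-2^{-k}\Delta_k,$$
and let $H_k=\{y:\langle\nu_k,y-y_k'\rangle\ge0\}$. By (4.1), $H_k$ contains a neighborhood, of some radius $\eta_k>0$, of the convex hull of $0$ and the later points $y_l$. With numbers $0<\epsilon_k\le4^{-k}$ chosen below, define
$$G=I+\sum_k\epsilon_k(P_{H_k}-I),$$
the sum being over the labelled steps.

The mapping $G$ is firmly nonexpansive, $G0=0$, and $I-G$ is $\frac13$-Lipschitz. Therefore $G^{-1}-I$ is everywhere defined, Lipschitz and monotone. The bifunction $F(x,y)=\langle G^{-1}x-x,y-x\rangle$ satisfies our assumptions, and $J_1=G$. Take $A=0$, $B=I$, $\gamma=1$ and $f\equiv\bar u$. Then $0\in C_0$, and (1.2) becomes
$$x_{n+1}=\Phi_nx_n:=\alpha_n\bar u+\beta x_n+(1-\beta-\alpha_n)\Lambda_nGx_n.$$

*Step 3. Following one labelled step.* Use the weights $\lambda^i$, and consider the model iteration
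$$x\mapsto\beta x+(1-\beta)\Lambda G_kx,\qquad G_k=I+\epsilon_k(P_{H_k}-I),$$
started at $y_k$. Write $x=y_k'-\sigma\Delta_k+\omega\xi_i$; for label $0$, take $c_k=\omega=0$ and $\tau_0=1$. With $h=\epsilon_k(\sigma\|\Delta_k\|^2-c_k\omega)_+/\|\nu_k\|^2$, the update is
$$\sigma^+=\sigma-(1-\beta)h,\qquad\omega^+=\beta\omega+(1-\beta)(1-\tau_i)(\omega+c_kh).$$
Induction gives $0\le h\le\epsilon_k\sigma$, $0\le\sigma\le1$ and $0\le\omega\le c_k\epsilon_k/\tau_i$. Since $\sigma$ decreases, $h\to0$. Consequently $\omega\to0$, and then $\sigma\to0$. The model orbit therefore converges to $y_k'$.

Choose $\epsilon_k$ so that $c_k\epsilon_k/\tau_i$ is at most $1$ and at most every earlier $\eta_l$. The orbit then lies in every earlier $H_l$, and on it
$$\|Gx-G_kx\|\le\|x\|\sum_{l>k}\epsilon_l.\tag{4.5}$$

*Step 4. The parameters.* We define the parameters and a bounded comparison sequence $\tilde x_n$ in stages, one for each step of the path.

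In a labelled stage $k$, first move the weights from $\lambda^0$ to $\lambda^i$ in $O(k)$ increments of size at most $1/k$, keeping $\tilde x_n=y_k$. Follow the model orbit for $\ell_k$ iterations, until it is within $2^{-k}$ of $y_k'$. Then reset $\tilde x_n$ to $y_{k+1}$ and return the weights to $\lambda^0$ in the same way.

If the stage ends a round, also move all weights in this way to $1/2$, hold them there for $2^{N+1}$ iterations, and return. The point $y_{k+1}\in L_1\cap L_2$ is fixed by every $\Lambda$ encountered. Throughout a labelled stage, take $\alpha_n$ constant and positive, with sum at most $2^{-k}$. Also take it no larger than $1-\beta$ or any previous value.

In the anchor stage $k$ of round $m$, use $\lambda^0$ for $\ell_k$ iterations, with
$$\alpha_n=1-(1-a_m)^{1/\ell_k},\qquad\tilde x_{n+1}=(1-\alpha_n)\tilde x_n+\alpha_n\bar u.$$
This moves $y_k$ to $y_{k+1}$ along their segment, where (4.5) holds with $G_k=I$. Choose $\ell_k$ so large that $\alpha_n$ does not increase. The sum of the $\alpha_n$ in this stage lies in $[a_m,2a_m]$.

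Finally, require $\epsilon_l\le4^{-l}/\ell_k$ for all $k<l$. All these choices can be made in the order of the stages.

*Step 5. Conclusion.* In stage $k$, the errors $\|\tilde x_{n+1}-\Phi_n\tilde x_n\|$ total $O(k4^{-k})$ while $\tilde x_n$ is held fixed. The errors from (4.5) total $O(4^{-k})$. The reset and the neglected viscosity terms contribute $O(2^{-k})$. Thus the errors are summable. They remain summable if we move $b_n$ and $\lambda_{n,i}$ into $(0,1)$ by at most $2^{-n}$.

We have $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The sum of the $\alpha_n$ in round $m$ tends to zero, while every $w_{\cdot,i}$ has sum at least $1-o(1)$ in that round. This proves (W), and properties (a)–(c) follow.

Each $\Phi_n$ is $(1-\alpha_n)$-Lipschitz. Summability of the errors and $\sum\alpha_n=\infty$ therefore give $\|x_n-\tilde x_n\|\to0$ for every $x_1$. By Lemma 4.2, both $0$ and $41$ are cluster values of $\langle x_n,\bar u\rangle$. Hence $\{x_n\}$ does not converge weakly. $\square$

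Theorems 3.1, 3.2 and 4.1 together give the classification.

**Corollary 4.3.** *Under the assumptions of Section 2, the following are equivalent for a type $(I_0,I_1)$.*

(a) *For all weights of this type, (W) is equivalent to strong convergence of (1.2) to $x^*$ for all data and starting points in all real Hilbert spaces.*

(b) *The type satisfies (T1), (T2) or (T3).*

*In particular, (a) holds for every type when $N=1$, and for exactly nine of the sixteen types when $N=2$.*
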